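# Rates That Force Undecidability in Finite State Team Games with Bursty Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Team DFA Game with Communication, two teammates each receive one private bit per round and talk according to a fixed schedule. The game is known to be undecidable under periodic schedules whose two rates are each below one bit per round. We ask which rates force undecidability when the automaton cannot follow the schedule. We answer this for bursty schedules, in which a player's messages can occasionally outrun its inputs by an arbitrarily large amount. If the two rates sum to less than one, the game is undecidable under every bursty schedule. For each pair of rational rates summing to at least one, it is decidable under some computable bursty schedule. The first result follows from a gap theorem: for each $\eta>0$, no algorithm separates the games won under every bursty schedule from those lost under every schedule that carries at most $(1-\eta)t$ bits in the first $t$ rounds, for all $t$. The proof builds on the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky and Vidick. The results also hold for the Team Formula Game.

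## 1 Introduction

Two teammates who see different parts of a finite state game and cannot talk face an undecidable problem [PR79, PR90, DH08, CL18]. Coulombe and Lynch [CL22] gave the teammates a channel with periodic bandwidth. They showed that undecidability survives if each direction carries less than one bit per round, the rate at which private information arrives. Their reduction *clogs* the channel: the automaton knows when each bit can be sent, and demands a use for every one of them.

Clogging is tied to the schedule. Suppose a team is silent except for occasional time-outs, so that in round $2^j$ it may exchange $j$ bits. Its rate is zero. However, no finite automaton can follow this schedule, and a single message is eventually long enough to name the automaton's state. This suggests a question: *which communication rates make the game undecidable by themselves, however the bits are scheduled?*

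We answer it for the *bursty* schedules defined below, which include all schedules with unbounded message lengths. The boundary differs from the periodic one, because it depends on the **sum** of the two rates. Below a total of one bit per round, every bursty schedule gives an undecidable game. For rational rates with total at least one, some bursty schedule gives a decidable game. In particular, rates $(\frac12,\frac12)$ admit a decidable schedule, although every periodic schedule with these rates is undecidable.

Our reduction does not clog the channel. The team must repeat its private inputs in a shuffled order that obeys certain local rules. If a given Turing machine halts, a legal shuffle exists, and the team needs one conversation at the end of the game. Otherwise any shuffle must omit almost all of the inputs, and the team has to communicate them instead.

In distributed synthesis, decidability has been characterized in terms of the network [FS05, GSZ06], and in terms of the pattern of message losses when messages have unlimited size [BBB+20, BBF+26]. These results do not address average bandwidth. Asadi, Hasegawa and Le Gall [AHL26] construct one-round two-prover proof systems that tolerate a fixed polynomial amount of leakage. Here the verifier is a finite automaton, and the leakage grows linearly with a game length that the team controls. Uncomputable rates are also known for noisy channels with memory [EP18], by a reduction from probabilistic automata.

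Our source of hardness is the theorem behind the refutation of the Aldous–Lyons conjecture [BCLV24, BCV25], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [JNV+20]. We amplify its gap with long walks, an idea familiar from [Din07]. To analyze communication, we reveal each coordinate on a random side, as in lower bounds for disjointness [Raz92, BJKS04]. We remove correlations by conditioning on a small sample, as in [Mon08, RT12].

**Paper Organization.** Sections 1.1 and 1.2 give the model and the main theorem. Section 2 proves that a problem about labeled bipartite graphs is undecidable with a large gap. Section 3 reduces that problem to the Team DFA Game with Communication. Section 4 constructs the decidable schedules, and Section 5 treats Team Formula Games.

### 1.1 Team DFA Game

An instance is a DFA $D$ with state set $Q$ that reads four bits per round. The adversary $\forall$ chooses two *input* bits. Each player $\exists_i$, for $i\in\{0,1\}$, sees one of them and makes a one-bit *move*. Some states are winning and some are losing, and we take both kinds to be absorbing. The team *wins* $D$ if it has deterministic strategies that reach a winning state against every sequence of inputs.

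### 1.2 Communication Model

Each round has two simultaneous exchanges of messages. The mid-round exchange comes after the inputs and before the moves. The end-of-round exchange comes after the moves. A *policy* prescribes the length of every message, and is known to the players. In [CL22] a unary DFA generates these lengths, so they are eventually periodic. We allow arbitrary sequences of natural numbers.

The Team DFA Game with Communication (TDGC) under a fixed policy $P$ asks whether the team wins a given $D$ when messages follow $P$.

**Definition 1.** Let $T_i(t)$ be the number of bits that $\exists_i$ may send in the first $t$ rounds. A policy has *rates* $(\alpha_0,\alpha_1)$ if $T_i(t)/t\to\alpha_i$. It is *bursty* if, for every $B$, there is an interval of rounds in which one of the players may send at least $B$ more bits than the interval has rounds.

Bursty policies exist with any rates, since adding $j$ bits in round $2^j$ does not change the rates. The policies in the following theorem are never bursty.

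**Theorem 1** (previous work [CL22]). *TDGC is undecidable under every eventually periodic policy with $\alpha_0<1$ and $\alpha_1<1$.*

Our main result follows from Corollary 1 and Theorem 6 below.

**Theorem 2.** *Let $\alpha_0,\alpha_1\ge0$ be rational. TDGC is undecidable under every bursty policy with rates $(\alpha_0,\alpha_1)$ if and only if $\alpha_0+\alpha_1<1$.*

We write $[n]=\{1,\dots,n\}$. Logarithms and entropies are in base 2.

## 2 Undecidability of Dense Wirings

### 2.1 Subgroup Tests

Let $\Gamma$ be a finitely generated free group. Let $S$ consist of its generators and their inverses, and let $B_j$ be the set of elements of length at most $j$. A *test* is a radius $r$ with a family $\mathcal A$ of subsets of $B_r$. A point $z$ of a right $\Gamma$-set *passes* if $\{g\in B_r: zg=z\}\in\mathcal A$.

**Theorem 3** (previous work: [BCLV24, Theorem 7.3] with [BCV25, Theorem 1.1]). *From a Turing machine $M$ one can compute $\Gamma$, a test $(r,\mathcal A)$ and a rational $\delta_0\in(0,1)$ with the following properties.*

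1. *If $M$ halts, there is a nonempty finite $\Gamma$-set in which every point passes.*
2. *Otherwise, at least a $\delta_0$ fraction of the points fail in every nonempty finite $\Gamma$-set.*

Those papers use a distribution over finitely many checks on the stabilizer of a point. To obtain our formulation, let a point pass when it passes all of the checks.

Put $\gamma=\delta_0/(|S||B_r|)$ and $\rho=\sqrt{1-\gamma^2}$.

**Lemma 1.** *Suppose $M$ does not halt. Let $I,O$ be subsets of a finite $\Gamma$-set. Consider the pairs $(z,w)\in I\times S^L$ for which the walk from $z$ along $w$ visits only passing points and ends in $O$. There are at most $(\rho|S|)^L\sqrt{|I||O|}$ such pairs.*

*Proof.* Let $Z'$ be a nonempty set of passing points, and let $e(Z')$ count the pairs $(z,s)\in Z'\times S$ with $zs\notin Z'$. Restrict each generator to a partial injection of $Z'$ and complete it to a permutation. A point with $zB_r\subseteq Z'$ still passes in this new action. There are at most $|B_r|e(Z')$ other points, so Theorem 3 gives $e(Z')\ge\gamma|S||Z'|$.

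The rest is the discrete Cheeger argument [Dod84]. Let $\mathsf Af(z)=|S|^{-1}\sum_s f(zs)$, and let $f\ge0$ be supported on passing points. Apply the bound on $e$ to the level sets of $f^2$, and then apply Cauchy–Schwarz:
$$\gamma\|f\|^2\le\frac1{2|S|}\sum_{z,s}\bigl|f(z)^2-f(zs)^2\bigr|\le\sqrt{\|f\|^4-\langle f,\mathsf Af\rangle^2}.$$
The restriction of $\mathsf A$ to passing points is symmetric and nonnegative, so its norm is at most $\rho$. Its $L$-th power counts the walks in question, divided by $|S|^L$. ∎

### 2.2 Wirings

Given a rational $\delta\in(0,1)$, choose $L$ with $\rho^L<\delta/2$, and set
$$W=S^L,\quad \kappa=|B_{L+r}|,\quad j^*=\lceil 2\kappa^2/\delta\rceil,\quad \ell=2^{j^*+2},\quad r^*=(\ell+1)L+r.$$

A *label* is a map $\chi:B_{r^*}\to[\,|B_{2r^*}|\,]$ such that:

- **(L1)** $\chi(g)=\chi(g')$ implies $\chi(gs)=\chi(g's)$, for $s\in S$, whenever all four values are defined;
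- **(L2)** $\{g\in B_r:\chi(pg)=\chi(p)\}\in\mathcal A$ for every $p\in B_L$.

**Definition 2.** A *wiring* of size $n$ has $n$ sources with labels $\chi_1,\dots,\chi_n$, and $n$ sinks. An *edge* $(i,w,t)\in[n]\times W\times[n]$ joins source $i$ to sink $t$. There is at most one edge for each pair $(i,w)$.

A *trail* is a sequence of edges $e_j=(i_j,w_j,t_j)$, $1\le j\le q$, with $q\le\ell$ even and the pairs $(i_j,w_j)$ distinct, such that
$$t_1=t_2,\quad i_2=i_3,\quad t_3=t_4,\quad\dots,\quad t_{q-1}=t_q.$$
Write $i=i_1$, $i'=i_q$ and $g=w_1w_2^{-1}w_3\cdots w_q^{-1}$. The trail is *legal* if:

- **(T1)** $\chi_{i'}(p)=\chi_i(gp)$ for all $p\in B_{L+r}$;
- **(T2)** $\chi_i(1)=\chi_{i'}(1)$ only if $i=i'$.

A wiring is *legal* if all of its trails are legal.

**Theorem 4.** *If $M$ halts, there is a nonempty finite $\Gamma$-set $Z$ such that the edges $(z,w,zw)$, for $z\in Z$ and $w\in W$, form a legal wiring under suitable labels. Otherwise, every legal wiring of size $n\ge1$ has fewer than $\delta|W|n$ edges.*

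*Proof.* Suppose $M$ halts, and take $Z$ from Theorem 3. Greedily give each point a name in $[\,|B_{2r^*}|\,]$, so that distinct points within distance $2r^*$ have different names. Let $\chi_z(g)$ be the name of $zg$. These maps satisfy (L1) and (L2). A trail from $z$ ends at $zg$, so (T1) and (T2) hold.

Now suppose $M$ does not halt, and fix a legal wiring. A *node* is a pair $(i,p)\in[n]\times B_{L+r}$. Nodes $(i,p)$ and $(i',p')$ are *$d$-twins* if $\chi_i(p)=\chi_{i'}(p')$ and the sources $i,i'$ are within distance $d$ in the wiring. For $d\le\ell$, twins have two properties.

(a) The nodes $(i,ps)$ and $(i',p's)$ are also $d$-twins, whenever both exist. Indeed, let $g$ be the word of a shortest path from $i$ to $i'$. Then (T1) gives $\chi_i(p)=\chi_i(gp')$, and (L1) and (T1) give $\chi_i(ps)=\chi_i(gp's)=\chi_{i'}(p's)$.

(b) If $p=p'$, then $i=i'$. To see this, cancel the letters of $p$ using (a), and apply (T2).

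By (b), for $d\le\ell/2$ a node has at most one $d$-twin for each $p'$. Hence the nodes of one source have at most $\kappa^2$ twins in total, counted with multiplicity.

Call a source *stable at $d$* if each of its nodes has the same $d$-twins as $2d$-twins. The total above is nondecreasing in $d$, so a source is unstable for at most $\kappa^2$ of the values $d=2,4,\dots,2^{j^*}$. Fix one of these values at which at most $\delta n/2$ sources are unstable. Those sources have at most $\delta|W|n/2$ edges.

On the nodes of stable sources, being $d$-twins is an equivalence relation. Write $[i,p]$ for a class. By (a), the rule $[i,p]\mapsto[i,ps]$ defines a partial injection on classes, inverse to the one for $s^{-1}$. Complete these to an action of $\Gamma$. By (L2), every class $[i,p]$ with $p\in B_L$ passes.

Let $I$ consist of the classes $[i,1]$. By (b), these are distinct for distinct stable sources. Let $O$ consist of the classes $[i,w]$ for edges $(i,w,t)$ from stable sources. Two edges into the same sink give the same class by (T1), so $|O|\le n$. Each edge from a stable source is therefore a different walk counted in Lemma 1. There are at most $\rho^L|W|n<\delta|W|n/2$ of them. ∎

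## 3 Undecidability of Bursty Communication Games

This section proves the following gap theorem.

**Theorem 5.** *Fix a rational $\eta\in(0,1)$ and an integer $\beta\ge0$. From a Turing machine $M$ one can compute a DFA $D$ with the following properties.*

1. *If $M$ halts, the team wins $D$ under every bursty policy.*
2. *Otherwise, the team does not win $D$ under any policy that satisfies $T_0(t)+T_1(t)\le(1-\eta)t+\beta$ for all $t$.*

### 3.1 Construction Outline

Let $K=\lceil40/\eta\rceil$, and apply Section 2.2 with $\delta=1/K$. Let $h$ bits suffice to encode any label or the word *stop*. The construction has one more parameter, a number $k$ of *colors*, which we fix in Section 3.6.

Play is divided into *frames* of $\Phi=h+kK|W|$ rounds. The first $h$ rounds of frame $i$ form its header, in which the moves of $\exists_0$ must spell a label $\chi_i$ or *stop*.

The rest of the frame has one block of $K$ rounds for each $(c,w)\in[k]\times W$. We call this block the *position* $\tau=(c,w,i)$, and $c$ its color. There the players receive inputs $x_\tau,y_\tau\in\mathbb F_2^K$ and make moves $u_\tau,v_\tau\in\mathbb F_2^K$. The position is *marked* if $\langle x_\tau,y_\tau\rangle=1$, and *lit* if $\langle u_\tau,v_\tau\rangle=1$.

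To win, $\exists_0$ must spell *stop* in some frame $n+1$ with $n\ge4/\eta$. The rest of that frame is ignored, and only positions in the first $n$ frames count. In the round after frame $n+1$, the team *claims* if either player moves 1.

The input is *sparse* if each color has at most one marked position. A play with sparse input is *faithful* if two conditions hold.

- **(F1)** A color with no marked position has no lit position. A color with a marked position $(c,w,i)$ has exactly one lit position. It has the form $(c,w,t)$, and the moves there equal the inputs at $(c,w,i)$.
- **(F2)** The edges $(i,w,t)$ obtained in (F1) contain no illegal trail, under the announced labels.

After a valid stop, the team wins in exactly three cases:

1. The input is not sparse.
2. The team claims, and some position is marked.
3. The team does not claim, and the play is faithful.

These rules need only finite memory. For each color, $D$ counts marked and lit positions up to two. It stores the word and values of the first position of each kind, and the label of the frame containing the first mark. It also stores which of these positions share a frame. This determines (F1) and (F2) without storing frame numbers.

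### 3.2 The Honest Strategy

**Lemma 2.** *If $M$ halts, then for any $k$ the team wins $D$ under every bursty policy.*

*Proof.* Take $Z$ and its labels from Theorem 4. Group the frames into batches of $|Z|$, and identify each batch with $Z$. In the frame corresponding to $z$, player $\exists_0$ announces $\chi_z$.

In the first batch, both players fill every position with zeros. Afterwards, each player repeats its input from position $(c,w,z)$ of one batch at position $(c,w,zw)$ of the next. Each $w$ permutes $Z$, so this is well defined. Every input is repeated within $2|Z|$ frames, and the resulting edges lie in disjoint copies of a legal wiring.

Let $B=(2|Z|+1)\Phi$. The policy has an interval in which some player may send more than $B$ bits beyond the interval's length. We may take it arbitrarily late, since removing a fixed initial segment of the rounds removes only a bounded number of bits.

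That player starts the interval with a queue holding its last $B$ input bits. It appends each new input and sends from the front whenever it can. The queue must become empty, in a round determined by the policy. The team stops in the frame containing that round, say frame $n+1$.

The receiver now knows both players' inputs in frames $n-2|Z|+1,\dots,n$. It claims exactly when these frames contain a mark, and the sender never claims. Any claim is therefore correct. If there is no claim, every marked position has been repeated, so a play with sparse input is faithful. ∎

### 3.3 Fixing the Conversation

For the rest of the proof, suppose the team wins under a policy satisfying the bound in Theorem 5(2), and fix a winning strategy. We will construct a legal wiring with at least $\delta|W|n$ edges. Write $N=k|W|n$ for the number of positions in $n$ frames.

**Lemma 3.** *Suppose $k\ge4h+\beta+3$. There are $n\ge1$, labels $\chi_1,\dots,\chi_n$, sets $X,Y\subseteq(\mathbb F_2^K)^N$, and maps $u$ on $X$ and $v$ on $Y$, with the following properties.*

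1. *Every sparse $(x,y)\in X\times Y$ gives a faithful play with these labels and with moves $u(x),v(y)$.*
2. *The set $\Omega$ of pairs in $X\times Y$ with no mark is nonempty. For $(x,y)$ uniform on $\Omega$,*
$$H(x\mid y)+H(y\mid x)\ge(K+16)N.$$

*Proof.* Give input 0 in all headers, and an independent uniform unmarked pair in each position. The team always stops. So for some $n\ge4/\eta$, it stops in frame $n+1$ with probability at least $2^{-n}$. This event depends only on the first $n$ frames. Fix this $n$, and set all later inputs to 0.

At least half of the pairs in $\mathbb F_2^K\times\mathbb F_2^K$ are unmarked. Hence at least $2^{(2K-1)N-n}\ge2^{(2K-2)N}$ inputs $(x,y)$ have no mark and stop in frame $n+1$.

The *record* of a play that stops in frame $n+1$ consists of all messages, the header moves of $\exists_0$, and the two final moves. Its length is at most
$$(1-\eta)(1+1/n)KN+2h(n+1)+\beta+3\le(1-\eta/2)KN.$$
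The inputs with a given record form a rectangle, on which each player's moves depend only on its own input.

Let $R_1,R_2,\dots$ be these disjoint rectangles, and let $\Omega_j$ be the set of pairs in $R_j$ with no mark. By Cauchy–Schwarz,
$$\sum_j\frac{|\Omega_j|^2}{|R_j|}\ge\frac{(\sum_j|\Omega_j|)^2}{\sum_j|R_j|}\ge2^{(2K-4)N}.$$
Since $\eta K\ge40$, some rectangle $X\times Y$ has $|\Omega|^2/(|X||Y|)\ge2^{(K+16)N}$. Property 2 follows because $H(x\mid y)+H(y\mid x)=2\log|\Omega|-H(x)-H(y)$.

The record of this rectangle contains no claim, since a claim would lose on $\Omega$. This gives property 1. ∎

### 3.4 Extracting Edges

The frame in which an input is repeated may depend on all of the other inputs. We use conditioning to extract a single wiring.

Let $m\ge\ell$ be another parameter, and assume $k\ge8Km$. Draw the following independently:

- a uniform pair $(x,y)\in\Omega$;
- a uniform $\lambda\in[0,1]$, and a set $A$ containing each position independently with probability $\lambda$;
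- a size uniform in $\{m+1,\dots,2m\}$, and a uniform set $C\subseteq[k]$ of that size.

For a set $A'$ of positions and a set $C'$ of colors, define two distributions.

- $\mu[A',C']$ is the conditional law of $x$, given $y$, the coordinates of $x$ in $A'$, and the coordinates of $x$ and $u(x)$ with color in $C'$.
- $\nu[A',C']$ is the conditional law of $y$, given $x$, the coordinates of $y$ **outside** $A'$, and the coordinates of $y$ and $v(y)$ with color in $C'$.

We write $x'$ and $y'$ for samples from them. The experiment is symmetric under exchanging the players and complementing $A$, so we often prove only the $x$ half of a statement.

For any set $J$ of positions:

> **(P1)** If $x'\in\operatorname{supp}\mu[A'\setminus J,C']$ and $y'\in\operatorname{supp}\nu[A'\cup J,C']$, then $(x',y')$ has no mark outside $J$.

Indeed, on $A'\setminus J$ we have $x'=x$, and $(x,y')\in\Omega$. Outside $A'\cup J$ we have $y'=y$, and $(x',y)\in\Omega$.

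An *option* for $\tau=(c,w,i)$ is a triple $o=(a,b,t)$ with $\langle a,b\rangle=1$ and $t\in[n]$. It defines the events
$$U_o=\{x':u(x')_{(c,w,t)}=a\},\qquad V_o=\{y':v(y')_{(c,w,t)}=b\}.$$
Taking $J=\emptyset$ in (P1) and using (F1) gives:

> **(P2)** $\mu[A',C'](U_o)$ and $\nu[A',C'](V_o)$ are never both positive.

For a position $\tau$ of color $c\in C$, put
$$\mu_\tau=\mu[A\setminus\tau,\,C\setminus c],\qquad\nu_\tau=\nu[A\cup\tau,\,C\setminus c].$$
The *list* $\mathcal L_\tau$ consists of the options with $\mu[A\setminus\tau,\emptyset](U_o)>0$ and $\nu[A\cup\tau,\emptyset](V_o)>0$. It contains every option with $\mu_\tau(U_o)\nu_\tau(V_o)>0$. Finally, let
$$\psi_\tau=\sum_{\sigma\ne\tau}\bigl(\mu_\tau(x'_\tau=x_\tau\mid x'_\sigma=x_\sigma)-\mu_\tau(x'_\tau=x_\tau)\bigr)^2,$$
and define $\psi'_\tau$ in the same way from $\nu_\tau$ and $y$.

**Lemma 4.** *Let $\tau$ be uniform among the positions with color in $C$.*

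1. *$\mathbb E|\mathcal L_\tau|\le4^K$.*
2. *The entropy of $x'_\tau$ under $\mu_\tau$, plus that of $y'_\tau$ under $\nu_\tau$, has expectation at least $K+15$.*
3. *$\mathbb E\psi_\tau\le1$ and $\mathbb E\psi'_\tau\le1$.*

*Proof.* Order the positions by independent uniform numbers in $[0,1]$. Then $A\setminus\tau$ has the same law as the set of positions preceding $\tau$.

(1) Fix $(x,y)$, the order, $c$, $w$ and an option $o$. Reveal the coordinates of $x$ in order. If $o\in\mathcal L_\tau$, then by (P2) revealing $x_\tau$ takes the probability of $U_o$ from positive to zero. This happens for at most one $\tau$. The $n$ positions $(c,w,i)$ share at most $4^Kn$ options, which gives the bound.

(2) Draw $C'=C\setminus c$ first, so that $c$ is uniform outside $C'$. Fix $C'$ and the order. By the chain rule, the expected $x$-entropies sum over all positions to the entropy of $x$ given $y$ and the coordinates of $x,u(x)$ with color in $C'$. This is at least $H(x\mid y)-4mK|W|n$. The same holds for $y$, using the reverse order.

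Since $k\ge8Km$, Lemma 3 bounds the total below by $(K+15)N$. Positions with color in $C'$ contribute zero, so the average over the other positions is at least $K+15$.

(3) Fix $\tau$, $C$ and a value $a$. Reveal the other coordinates of $x$ in order. The conditional probabilities of $x'_\tau=a$ form a martingale, whose squared increments have expected sum at most $\Pr[x_\tau=a]$.

The term for $\sigma$ in $\psi_\tau$ vanishes if $\sigma\in A$. Otherwise it is the squared increment, for $a=x_\tau$, caused by revealing $\sigma$ after $A\setminus\{\sigma,\tau\}$. That set has the law of the predecessors of $\sigma$ other than $\tau$. Summing over $\sigma$ and $a$ gives the bound. ∎

Set $\theta=2^{-6K}/K$. A position $\tau$ with color in $C$ is *active* if:

- **(A1)** some option has $\mu_\tau(U_o)\ge\theta$ and $\nu_\tau(V_o)\ge\theta$;
- **(A2)** $\mu_\tau(x'_\tau=x_\tau)\ge\theta$ and $\nu_\tau(y'_\tau=y_\tau)\ge\theta$;
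- **(A3)** $\psi_\tau\le1/\theta$ and $\psi'_\tau\le1/\theta$.

An active position $(c,w,i)$ *chooses* the first option $(a,b,t)$ satisfying (A1), in some fixed order, and contributes the edge $(i,w,t)$. Let $G_c$ be the set of edges contributed by color $c$. Since $\mu_\tau$ and $\nu_\tau$ already condition on all coordinates with color in $C\setminus c$, we have:

> **(P3)** Whether $\tau$ is active, and which option it chooses, do not depend on the membership in $A$ of $\tau$ or of any position with color in $C\setminus c$.

Call $\lambda$ *moderate* if $1/K\le\lambda\le1-1/K$.

**Lemma 5.** *For $\tau$ as in Lemma 4, the probability that $\tau$ is active and $\lambda$ is moderate is at least $3/K$.*

*Proof.* The sum of the two entropies is at most $2K$. By Lemma 4, it is at least $K+5$ with probability at least $10/K$. The following events have total probability at most $7/K$:

- $|\mathcal L_\tau|>K4^K$, which has probability at most $1/K$;
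- the failure of either half of (A2), each with probability at most $2^K\theta\le1/K$;
- the failure of either half of (A3), each with probability at most $\theta\le1/K$;
- $\lambda$ not being moderate, which has probability $2/K$.

It remains to derive (A1) from large entropy and a short list. Call a value *heavy* for a distribution on $\mathbb F_2^K$ if it has probability at least $4^{-K}$. The other values have total probability at most $2^{-K}$. So the entropy exceeds the logarithm of the number of heavy values by at most 2.

The sizes of the heavy sets for $x'_\tau$ and $y'_\tau$ thus have product at least $2^{K+1}$. Two such sets cannot be orthogonal, so some heavy values $a,b$ have $\langle a,b\rangle=1$.

With probability at least $2^{-4K}$, a sample from $\mu_\tau\times\nu_\tau$ takes these values at $\tau$. By (P1), $\tau$ is then its only mark. By (F1), the sample lies in $U_o\times V_o$ for some $o\in\mathcal L_\tau$. One option therefore has $\mu_\tau(U_o)\nu_\tau(V_o)\ge2^{-4K}/(K4^K)=\theta$. ∎

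**Lemma 6.** *Every source and sink has degree at most $\Delta=8\cdot4^K|W|\theta^{-7}$ in every $G_c$.*

*Proof.* A source has degree at most $|W|$. For sinks, fix $c$, $w$ and an option $o$. Let $J$ be the set of active positions $(c,w,i)\notin A$ that choose $o$, and suppose it is nonempty. All of these positions have $\mu_\tau=\mu[A,C\setminus c]$, and we take probabilities under this law.

For $\tau\in J$, let $E_\tau$ be the event $x'_\tau=x_\tau$. Since $\nu_\tau(V_o)>0$, property (P2) shows that $U_o\cap E_\tau$ has probability zero.

Let $\xi$ count the events $E_\tau$ that occur. Then $\mathbb E\xi\ge\theta|J|$ by (A2), and $\Pr[\xi=0]\ge\theta$ by (A1). Hence $\operatorname{Var}\xi\ge\theta^3|J|^2$.

On the other hand, $|\operatorname{Cov}(E_\tau,E_\sigma)|\le|\Pr[E_\tau\mid E_\sigma]-\Pr[E_\tau]|$. By (A3) and Cauchy–Schwarz,
$$\operatorname{Var}\xi\le|J|\bigl(1+\sqrt{|J|/\theta}\bigr)\le2|J|^{3/2}\theta^{-1/2}.$$
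Thus $|J|\le4\theta^{-7}$. The same bound holds for positions in $A$, using $\nu$. Each sink corresponds to at most $4^K|W|$ pairs $(w,o)$. ∎

### 3.5 Counting Illegal Trails

In this subsection and the next, constants in $O(\cdot)$ are computable from $K$, $|W|$ and $\ell$. They do not depend on $m$, $k$ or $n$.

Fix an even $q\le\ell$. Draw distinct colors $c_1,\dots,c_q$ uniformly from $C$, and let $C^\circ=C\setminus\{c_1,\dots,c_q\}$.

Let $\tau$ have color $c_j$, and let $o$ be an option for it. Put $\mu^\circ=\mu[A\setminus\tau,C^\circ]$. Let $\zeta(x')$ consist of the coordinates of $x'$ and $u(x')$ in the other $q-1$ drawn colors. Define
$$\phi(x')=\bigl|\mu^\circ\bigl(U_o\mid\zeta=\zeta(x')\bigr)-\mu^\circ(U_o)\bigr|.$$
In particular, $\phi(x)=|\mu_\tau(U_o)-\mu^\circ(U_o)|$.

The *$x$-defect* of $o$ is $\phi(x)+\mathbb E_{x'\sim\mu^\circ}\phi(x')$. The *$y$-defect* is defined symmetrically from $\nu[A\cup\tau,C^\circ]$. Set $\varepsilon=(\theta/2)^\ell/(2\ell)$. A position is *defective* if it is active and either defect of its chosen option exceeds $\varepsilon$.

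**Lemma 7.** *A uniformly random position of color $c_j$ is defective with probability $O(m^{-1/4})$.*

*Proof.* By Lemma 4, we may ignore positions whose list is longer than $m^{1/4}$.

Condition on $\tau$, $A$, $y$ and $x_{A\setminus\tau}$. The law $\nu[A\cup\tau,\emptyset]$ depends on $x$ only through $x_{A\cup\tau}$, so the list is now determined by $x_\tau$. All lists of length at most $m^{1/4}$ are therefore contained in one fixed set of at most $2^Km^{1/4}$ options.

Fix an option $o$ in that set. Reveal the coordinates of $x$ and $u(x)$ one color at a time, taking the colors other than $c_j$ in random order. The conditional probabilities of $U_o$ form a martingale in $[0,1]$, so its squared increments have expected sum at most 1.

The pair $(C^\circ,C\setminus c_j)$ has the law of the prefixes of lengths $|C|-q$ and $|C|-1$. Each increment lies between these prefixes for at most $\ell$ of the $m$ possible values of $|C|$. Hence $\mathbb E\phi(x)^2\le\ell/m$.

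Given the information that defines $\mu^\circ$, the law of $x$ is $\mu^\circ$. So the two terms of the $x$-defect have equal expectation, and the defect has expectation at most $2\sqrt{\ell/m}$. Markov's inequality and a union bound over the options finish the proof. ∎

**Lemma 8.** *Count the illegal trails $(e_1,\dots,e_q)$ with $e_j\in G_{c_j}$ for all $j$, taking the count to be zero unless $\lambda$ is moderate. Its expectation is $O(m^{-1/4})\,n$.*

*Proof.* Fix $(x,y)$, a moderate $\lambda$, $C$ and the drawn colors, so that only $A$ is random. Fix any illegal trail with edges $e_j=(i_j,w_j,t_j)$. Let $\tau_j=(c_j,w_j,i_j)$ and $J=\{\tau_1,\dots,\tau_q\}$.

Say that the trail is *present* if $e_j\in G_{c_j}$ for all $j$. By (P3), its presence and the chosen options $o_1,\dots,o_q$ depend only on $A\setminus J$.

We claim that if the trail is present, then some $\tau_j$ is defective when $A$ is replaced by $A\setminus J$, or when $A$ is replaced by $A\cup J$.

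Suppose not. After the first replacement, all the $\tau_j$ have the same $\mu^\circ=\mu[A\setminus J,C^\circ]$. The first term of the defect gives $\mu^\circ(U_{o_j})\ge\theta-\varepsilon\ge\theta/2$. The events $U_{o_1},\dots,U_{o_{j-1}}$ are determined by the variable $\zeta$ belonging to $\tau_j$. So the second term gives
$$\mu^\circ(U_{o_1}\cap\dots\cap U_{o_j})\ge\frac\theta2\,\mu^\circ(U_{o_1}\cap\dots\cap U_{o_{j-1}})-\varepsilon.$$
The intersection of all $q$ events thus has probability at least $(\theta/2)^q-q\varepsilon>0$. Choose $x'$ in that intersection and in the support of $\mu^\circ$. Similarly, the second replacement gives $y'\in\operatorname{supp}\nu[A\cup J,C^\circ]$ lying in every $V_{o_j}$.

By (P1), the pair $(x',y')$ has no mark outside $J$. It is therefore sparse, and its play is faithful. Each position $(c_j,w_j,t_j)$ is lit, so (F1) forces $\tau_j$ to be marked and to give the edge $e_j$. This contradicts (F2) and proves the claim.

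The disjoint events $A\cap J=\emptyset$ and $J\subseteq A$ each have probability at least $K^{-\ell}$, and are independent of $A\setminus J$. The claim therefore implies
$$\Pr[\text{present}]\le K^\ell\Pr[\text{present, and some }\tau_j\text{ is defective}].$$

Now sum over illegal trails and average over the fixed choices. By Lemma 6, each defective position belongs to at most $\Delta^\ell$ present trails. By Lemma 7, the expected number of defective positions is $O(m^{-1/4})\,n$. ∎

### 3.6 Proof of Undecidability

*Proof of Theorem 5.* Part 1 is Lemma 2. For part 2, suppose the team wins, and form a random wiring with the labels from Lemma 3.

If $\lambda$ is not moderate, the wiring is empty. Otherwise, each pair $(i,w)$ independently picks a uniform color $c\in C$, and takes the edge of $(c,w,i)$ if that position is active. By Lemma 5, the expected number of edges is at least $3|W|n/K$.

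The edges of a trail use distinct pairs $(i,w)$, so their colors are picked independently. Choices with distinct colors contribute $O(m^{-1/4})\,n$ illegal trails in expectation, by Lemma 8. A sequence of at most $\ell$ colors has a repetition with probability at most $\ell^2/m$. By Lemma 6, each such sequence supports at most $|W|n\Delta^\ell$ trails.

We can therefore compute an $m$ for which the expected number of illegal trails is at most $|W|n/K$. Fix this $m$, and take $k=\max(8Km,\,4h+\beta+3)$. These choices depend only on $M$, $\eta$ and $\beta$.

For some outcome, the number of edges exceeds the number of illegal trails by at least $2|W|n/K$. Deleting one edge from each illegal trail leaves a legal wiring with more than $\delta|W|n$ edges. By Theorem 4, $M$ halts. ∎

**Corollary 1.** *TDGC is undecidable under every bursty policy, computable or not, for which $\limsup_t\,(T_0(t)+T_1(t))/t<1$.*

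*Proof.* Such a policy satisfies the bound of Theorem 5(2) for some $\eta$ and $\beta$. ∎

The theorem also applies when the team may design its own schedule. Let the *price* of $D$ be the infimum of all $\alpha$ such that the team wins under some policy with $T_0(t)+T_1(t)\le\alpha t$ for all $t$.

**Corollary 2.** *For each $\eta\in(0,1)$, no algorithm distinguishes games of price $0$ from games of price at least $1-\eta$.*

*Proof.* Every positive $\alpha$ allows a bursty policy. Apply Theorem 5 with $\beta=0$, first decreasing $\eta$ to a rational if necessary. ∎

## 4 Decidability

We now show that the threshold is sharp. The idea is that only one player needs to report its inputs for a block of rounds. Its teammate can then compute the effect of the block on the DFA and send back a short reply. The players share the cost by taking turns.

**Theorem 6.** *For all rational $\alpha_0,\alpha_1\ge0$ with $\alpha_0+\alpha_1\ge1$, there is a computable bursty policy with rates $(\alpha_0,\alpha_1)$ under which TDGC is decidable.*

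*Proof.* We use the finite extension method of computability theory. Enumerate the instances as $D_1,D_2,\dots$. Stage $j$ extends the policy by finitely many rounds, and decides $D_j$ in a way that holds for all later extensions.

Choose rationals $\gamma_i\in[0,\alpha_i]$ with $\gamma_0+\gamma_1=1$. In a *regular* round $t$, player $\exists_i$ may send $\lfloor\alpha_it\rfloor-\lfloor\alpha_i(t-1)\rfloor$ bits mid-round and none at the end. Call $T_i(t)-\alpha_it$ the *error*. A run of regular rounds changes it by less than 1.

**Safe plans.** Let $Q$ be the state set of $D_j$. Let $Q_{\rm win}$ be the set of states from which the team wins when both players see both inputs. This set is computable, and from it such a team wins within $|Q|$ rounds. A winning strategy under any policy must keep the state in $Q_{\rm win}$.

A *plan* of length $p$ is a pair of strategies for $p$ rounds without messages. Each player's half fits in $2^{p+1}$ bits. A plan is *safe* for a state if, starting there, it stays in $Q_{\rm win}$ on all inputs.

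Let $\mathcal R_p$ be the family of subsets of $Q$ for which one plan of length $p$ is safe for every member. These families are computable and decrease with $p$. We can therefore find $p\ge j|Q|^2$ with $\mathcal R_p=\mathcal R_{2p}$.

**The extension.** Append one or more regular rounds, up to a round $t_1$. Take $t_1/j$ larger than $2^{p+1}$ and than both absolute errors at the start of the stage. By exhaustive search, decide whether the team can stay in $Q_{\rm win}$ through round $t_1+p$ if no messages follow round $t_1$.

If it cannot, append $p$ silent rounds. The team does not win $D_j$, whatever comes later.

If it can, extend the policy as follows instead.

1. Each player may send $2^{p+1}$ bits at the end of round $t_1$.
2. Append $jt_1$ blocks of $p$ rounds. Each block has a *reporter*, with $\exists_0$ reporting $\lfloor\gamma_0b\rfloor$ of the first $b$ blocks. At the end of each block but the last, the reporter may send $p$ bits. Its teammate may reply with $|Q|^2$ bits in the next mid-round exchange. Throughout the blocks, also add regular traffic at rates $\alpha_i-\gamma_i$, which the team will ignore.
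3. At the end of the last block, each player may send $t_1+p$ bits.
4. Append $|Q|$ rounds with one mid-round bit in each direction.

**The team wins in this case.** It follows the strategy found by the search through round $t_1$. Each player then announces how it would have played the next $p$ rounds. Together these announcements form a plan that is safe for the current state. So both players know a set in $\mathcal R_p$ that contains the state.

They maintain this invariant from block to block. Given a set in $\mathcal R_p=\mathcal R_{2p}$, they play the first half of an agreed plan of length $2p$ that is safe for it. The reporter sends its inputs. Its teammate computes the map $Q\to Q$ applied by the block, and sends this map back before the next move. The image of the set lies in $\mathcal R_p$, as witnessed by the remainder of the plan.

In step 3, the players exchange their first $t_1$ inputs and their inputs for the last block. Both can now compute the state after round $t_1$ and apply all of the block maps to it. They learn the current state, which is in $Q_{\rm win}$, and win during step 4.

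**Rates.** From round $t_1$ to the end of the stage, the errors at round $t$ are $O(t/j)$, with a constant depending only on $\alpha_0,\alpha_1$:

- The earlier error is $O(t_1/j)$.
- The silent rounds, steps 1 and 4, and the rounding in step 2 contribute $O(2^p)=O(t_1/j)$.
- The replies add at most $1/j$ bits per round.
- Step 3 adds $O(t_1)$ bits at a time $t\ge jt_1$.

The regular rounds that open the next stage change the errors by less than 1. Hence the rates converge to $(\alpha_0,\alpha_1)$.

Step 1 occurs for infinitely many $j$, for example whenever $D_j$ starts in a winning state, so the policy is bursty. To decide $D_j$, run the first $j$ stages. ∎

## 5 Team Formula Games with Communication

In the Team Formula Game [DH08], Black sets Boolean variables and shows one bit per round to each of two White players. Each White player sets its own group of variables, and fixed formulas determine when either side wins. The version with communication [CL22] adds the same two exchanges as TDGC.

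**Corollary 3.** *Theorems 2, 5 and 6 also hold for the Team Formula Game with Communication.*

*Proof.* The simulation of TDGC in [CL22, Section 5] matches rounds one to one and does not depend on the policy. It transfers Theorem 5.

Conversely, a formula game can be converted into a DFA game with larger move alphabets. The DFA stores White's variables and the set of Black's assignments that are consistent with the visible bits and White's moves, over plays that have not ended. The team loses if some consistent choice wins for Black, and otherwise wins when this set becomes empty. By König's lemma, the two games are equivalent under every policy.

The proof of Theorem 6 applies to these games once $2^{p+1}$ is increased to a length sufficient to describe half of a plan. Theorem 2 follows as before. ∎

## 6 Open Problems

Our characterization is restricted to bursty policies, and Theorem 1 covers only eventually periodic ones. Is TDGC undecidable under every remaining policy whose rates sum to less than one? Our honest strategy does not settle this, because it needs one opportunity to send a backlog whose size depends on the instance.

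The policy in Theorem 6 is built by enumerating all games. It would be interesting to find a decidable policy with rates $(\frac12,\frac12)$ that is generated by a simple device, such as a counter or pushdown automaton.

Finally, Theorem 5 rests on the deep undecidability theorem for subgroup tests. We do not know whether it has an elementary proof.
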